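# Martingale Type Limits Sparse Convex Approximation in Infinite Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy methods for convex optimization over a set of atoms return sparse solutions, and their known rates in a Banach space depend on its martingale type. When the target lies in the convex hull of the atoms, Maurey's sampling argument gives the same sparsity from Rademacher type alone. We show that for general targets martingales cannot be avoided. Let $V$ be an infinite dimensional real Banach space, and let $p$ and $r$ be the suprema of its martingale and Rademacher types. For every continuous convex loss with $f(0)=0$ and $f\ge\|\cdot\|-1$, and every $T$, we find $2T$ atoms in the unit ball and a bounded target for which all combinations of $T$ atoms are suboptimal by at least $cT^{-\min\{p/2,\,r-1\}}$, with $c$ absolute. For targets at distance one from the hull, a worst-case excess distance of $o(T^{-1/2})$ forces superreflexivity, and $O(1/T)$ forces $p=2$. The best worst-case exponent over all losses lies between $p(1-1/r)$ and $\min\{p/2,r-1\}$, and every value in this range occurs. In particular, the greedy exponent $p-1$ is optimal exactly when $p=r$.

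## 1 Introduction

Many estimators in machine learning are built from a small number of simple objects, or atoms. A popular way to compute them is the greedy method of Frank and Wolfe [2], which adds one atom per iteration. A convergence rate for this method makes two claims. The *algorithmic* claim is that a particular procedure reaches a given accuracy in $T$ steps. The *sparsity* claim is that some combination of about $T$ atoms has that accuracy. A limit on the second claim applies to every algorithm, whatever its running time and whatever it knows about the atoms.

Tewari, Ravikumar and Dhillon [1] analyzed the greedy method in Banach spaces. If the space has martingale type $u$, then Pisier's theorem [3] supplies an equivalent norm $|\cdot|$ whose $u$-th power is uniformly smooth. By [1, Theorem 2], the loss $|g-h|^u$ then comes within $O(T^{-(u-1)})$ of its infimum over the hull. They point out in their treatment of $L_p$ spaces that the target $h$ need not belong to the hull. This is the usual situation in learning, where models are misspecified.

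For targets inside the hull, sparsity is well understood. Greedy rates in uniformly smooth spaces appear in [4, 5], and Maurey's argument [6] attains the same sparsity under Rademacher type. Tight bounds for $\ell_p$ norms are given in [7]. The spaces that admit a dimension-free rate are those of nontrivial Rademacher type [8]. Closest to our work, Ivanov and Kadets [9] show that Maurey's exponent is optimal in every infinite dimensional space, by embedding the coordinate vectors of $\ell_r^n$. Coordinate examples also give the familiar $1/T$ sparsity barrier for particular quadratic losses [10]. Such examples cannot distinguish Hilbert space from James's nonreflexive space of type 2 [11].

Martingale type and related sequential quantities are known to govern online learning [12], and they enter recent work on oracle complexity [13]. Those problems reveal information step by step. Best $T$-term approximation does not, so one might expect martingales to be an artifact of the greedy analysis.

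In this paper, we show that they are not. Let $p$ and $r$ be the suprema of the martingale and Rademacher types of an infinite dimensional space. We prove that no coercive continuous convex loss has a worst-case sparsity rate better than $T^{-p/2}$. In James's space, for instance, every equivalent norm has worst-case excess distance of order $T^{-1/2}$ for targets at distance one, whereas Hilbert space has $1/T$. We then determine how much room there is above the exponent $p-1$ of [1]. There is none if $r=p$. If $r>p$, the best exponent is strictly larger, and it can be any number between $p(1-1/r)$ and $\min\{p/2,r-1\}$. Our hard instances depend on $T$, so they limit guarantees that are uniform over instances, as those of [1] are.

Pisier's theorem already shows that a norm must fail to be smooth in *one* direction at some point. This does not obstruct sparsity, because two atoms suffice to cancel one direction. Results on $k$-uniform rotundity [14] treat a fixed number of directions qualitatively. We need $2T$ bad directions at a single point, with no loss as $T$ grows. We obtain them by adding many independent martingales and viewing the sum at a suitable time scale. The choice of scale is in the spirit of Maurey and Pisier [15], and the final passage to a random subspace follows Milman's proof of Dvoretzky's theorem [16].

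## 2 Preliminaries

### 2.1 Types and Indices

Throughout, $(V,\|\cdot\|)$ is an infinite dimensional real Banach space with closed unit ball $B$. The symbols $\varepsilon_j$ and $\varepsilon_{ij}$ denote independent uniform signs, independent of everything else.

For $u\in[1,2]$, the space has *martingale type* $u$ (M-type $u$) if
$$\mathbb E\Big\|\sum_t d_t\Big\|^u\le K\sum_t\mathbb E\|d_t\|^u$$
for some $K$ and all martingale difference sequences. By approximation, it suffices to consider finite probability spaces, and all our martingales live on such spaces. The space has *(Rademacher) type* $u$ if the inequality holds for $d_t=\varepsilon_tx_t$ with fixed vectors $x_t$. It has *cotype* $q<\infty$ if $(\sum_j\|x_j\|^q)^{1/q}\le C_q\,\mathbb E\|\sum_j\varepsilon_jx_j\|$ for all finite sequences. We define the two indices
$$p:=\sup\{u: V\text{ has M-type }u\},\qquad r:=\sup\{u:V\text{ has type }u\},$$
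so that $1\le p\le r\le2$.

A *unit martingale of length $n$* is a sum $M=d_1+\dots+d_n$ of martingale differences with $\|d_t\|\le1$. We use the following published results.

**(F1)** (Pisier [3].) If $V$ has M-type $u$, there are an equivalent norm $|\cdot|\ge\|\cdot\|$ and a constant $K$ such that $|x+z|^u+|x-z|^u\le2|x|^u+K|z|^u$ for all $x,z$. Moreover, $V$ is superreflexive if and only if $p>1$.

**(F2)** (Pisier [3, Section 3]; see also [12].) Let $1<u\le2$. If $(\mathbb E\|M\|^2)^{1/2}=O(n^{1/u})$ uniformly over unit martingales of length $n$, then $V$ has M-type $v$ for every $v\in[1,u)$.

**(F3)** (Maurey and Pisier [15].) For every $n$ there is a linear map $J:\mathbb R^n\to V$ with $\frac12\|c\|_r\le\|Jc\|\le\|c\|_r$. If $V$ has no finite cotype, then every finite dimensional normed space embeds in $V$ with distortion arbitrarily close to 1.

We also use symmetrization, the contraction principle and the Efron–Stein inequality, all of which can be found in [17].

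### 2.2 Examples

**Example 1. (Lebesgue spaces)** For $L_q[0,1]$ with $1\le q<\infty$, we have $p=r=\min\{q,2\}$.

**Example 2. (James's space)** There is a nonreflexive space of type 2 [11]. It has $p=1$ and $r=2$.

**Example 3. (Intermediate spaces)** The two indices can differ in superreflexive spaces too, as shown by Pisier [18]. Lemma 10 in the appendix builds a space with $r=2$ and any prescribed $p$.

## 3 Problem Setup

The scheme of [1] chooses its objective to suit the space. We therefore allow any objective that penalizes large errors.

**Definition 1.** *A loss is a continuous convex function $f:V\to\mathbb R$ with $f(0)=0$ and $f(x)\ge\|x\|-1$ for all $x$.*

**Remark 1.** *(Generality)* The function $|\cdot|^u$ is a loss for every $u\ge1$ and every equivalent norm $|\cdot|\ge\|\cdot\|$. More generally, a continuous convex $f$ that tends to infinity with $\|x\|$ satisfies $f(x)-f(0)\ge a\|x\|-b$ for some $a,b>0$. Then $(f(bx/a)-f(0))/b$ is a loss.

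Given a nonempty set of atoms $\mathcal A\subseteq B$, let $\operatorname{conv}_T(\mathcal A)$ be the set of convex combinations of at most $T$ atoms. For a target $h\in V$, put
$$\operatorname{gap}_T(f;\mathcal A,h):=\inf_{g\in\operatorname{conv}_T(\mathcal A)}f(g-h)-\inf_{g\in\operatorname{conv}(\mathcal A)}f(g-h).$$

**Definition 2.** *The sparsity exponent $\gamma(V)$ is the supremum of all $\gamma\ge0$ for which some loss satisfies $\operatorname{gap}_T(f;\mathcal A,h)=O(T^{-\gamma})$, uniformly over $\mathcal A\subseteq B$ and over $h$ in bounded sets.*

In this language, [1, Theorem 2] and (F1) give $\gamma(V)\ge p-1$.

### 3.1 Sampling

The benchmark for our lower bound is a direct combination of Maurey's argument with (F1).

**Proposition 1.** *Suppose $V$ has M-type $u$ and type $v\ge u$, and let $|\cdot|$ be the norm in (F1). Let $x$ be the mean of a finitely supported distribution on $B$, and let $g$ be the average of $T$ independent samples from it. Then, for every $h\in V$,*
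$$\mathbb E|g-h|^u\le|x-h|^u+CT^{-u(1-1/v)},$$
*where $C$ does not depend on $T$, $h$ or the distribution. Consequently, $\gamma(V)\ge p(1-1/r)$.*

*Proof.* Put $Z=g-x$. Jensen's inequality gives $\mathbb E|x-h-Z|^u\ge|x-h|^u$. Hence (F1) gives $\mathbb E|x-h+Z|^u\le|x-h|^u+K\,\mathbb E|Z|^u$. By symmetrization and type $v$, we have $\mathbb E\|Z\|^v=O(T^{1-v})$, and so $\mathbb E|Z|^u=O(T^{-u(1-1/v)})$. For the last claim, let $u$ approach $p$ and $v$ approach $r$. $\square$

## 4 Lower Bound and Analysis

For atoms $a_1,\dots,a_{2T}$, we write $\bar a$ for their average.

**Theorem 2.** *Let $V$ be an infinite dimensional Banach space with indices $p$ and $r$. For every loss $f$ and every $T\ge1$, there are atoms $a_1,\dots,a_{2T}\in B$ and a target with $\|h\|\le6$ such that every linear combination $g$ of at most $T$ of the atoms satisfies*
$$f(g-h)\ge f(\bar a-h)+10^{-6}\,T^{-\min\{p/2,\;r-1\}}. \tag{1}$$
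*Consequently,*
$$p\Big(1-\frac1r\Big)\le\gamma(V)\le\min\Big\{\frac p2,\;r-1\Big\}. \tag{2}$$

**Remark 2.** The coefficients of $g$ are unrestricted. Hence (1) also applies to the symmetric set $\{\pm a_i\}$, whose hull is an atomic norm ball, and to methods that refit all coefficients. The instance spans at most $2T+1$ dimensions.

The exponent $p/2$ comes from the following geometric statement, whose constant does not depend on $k$.

**Theorem 3.** *Let $V$ be as in Theorem 2, let $f$ be a loss, and let $k\ge1$ and $s\in(0,1]$. There are a point $x$ with $\|x\|\le5$ and a linear map $U:\mathbb R^k\to V$ with $\|Ue_i\|\le1$ for all $i$, such that*
$$f(x+U\theta)\ge f(x)+c_0s^p\qquad\text{whenever }\|\theta\|_2\ge s, \tag{3}$$
*where $c_0=1/30000$.*

### 4.1 From Directions to Atoms

Let $\mathcal C_T$ be the set of vectors in $\mathbb R^{2T}$ that have at least $T$ coordinates equal to $-1/(2T)$. A vector $g$ is a linear combination of at most $T$ of the atoms exactly when $g-\bar a=\sum_ic_ia_i$ for some $c\in\mathcal C_T$. Clearly,
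$$\|c\|_w\ge\tfrac12T^{1/w-1}\qquad(c\in\mathcal C_T,\ w\ge1). \tag{4}$$

Consider a game that starts at the origin of $V$. In each round we name $a_1,\dots,a_{2T}\in B$, an opponent picks $c\in\mathcal C_T$, and the position moves by $\sum_ic_ia_i$.

**Lemma 4.** *Suppose we can force the position after $N$ rounds to have norm at least 2. Then for every loss $f$ there are $a_1,\dots,a_{2T}\in B$ and $\|h\|\le3$ such that $f(g-h)\ge f(\bar a-h)+1/N$ for every linear combination $g$ of at most $T$ atoms.*

*Proof.* Let the opponent always minimize $f$ at the next position. A minimizer exists because $f$ is continuous and coercive, and the available positions form a finite union of finite dimensional affine subspaces. Stop when the norm first reaches 2. By then $f$ has risen from 0 to at least 1. So in some round, starting from a point $x$ with $\|x\|<2$, every available move raises $f$ by at least $1/N$. Take the atoms of that round and $h=\bar a-x$. $\square$

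*Proof of Theorem 2, given Theorem 3.* Suppose first that $p/2\le r-1$. Apply Theorem 3 with $k=2T$ and $s=1/(2\sqrt T)$, and set $a_i=Ue_i$ and $h=\bar a-x$. Then $\|h\|\le6$ and $\bar a-h=x$. Also $g-h=x+Uc$ for some $c\in\mathcal C_T$, and $\|c\|_2\ge s$ by (4). Now (3) gives (1), because $c_0s^p\ge c_0T^{-p/2}/4$.

Suppose next that $r-1<p/2$. Let $N=\lceil8^rT^{r-1}\rceil\le65T^{r-1}$, and take $J:\mathbb R^{2TN}\to V$ from (F3). In each round, name the images of $2T$ unused coordinate vectors. By (4), the final position has norm at least $\frac14N^{1/r}T^{1/r-1}\ge2$. Lemma 4 gives (1).

Finally, (2) follows from (1) and Proposition 1. $\square$

### 4.2 Martingales with Concentrated Increments

Let $\alpha(n)$ be the supremum of $\mathbb E\|M\|$ over unit martingales of length $n$. It is nondecreasing, and $1\le\alpha(n)\le n$. For $z=(z_1,\dots,z_m)\in V^m$, define
$$\sigma(z):=\sup_{y\in V^\star,\ \|y\|\le1}\Big(\sum_j\langle y,z_j\rangle^2\Big)^{1/2}.$$
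This is the operator norm of $c\mapsto\sum_jc_jz_j$ from $\ell_2^m$ to $V$. The next two lemmas follow from standard arguments, which we give in the appendix.

**Lemma 5.** *Unit martingales $M_1,\dots,M_m$ of length $n$ satisfy $(\mathbb E\max_j\|M_j\|^2)^{1/2}\le C\alpha(n)\log(2m)$, where $C$ is absolute.*

**Lemma 6.** *Let $\psi:V\to\mathbb R$ be convex and 1-Lipschitz, and let $W=(W_1,\dots,W_m)$ have independent, finitely valued coordinates. Then $\operatorname{Var}\psi(\sum_jW_j)\le4\,\mathbb E\sigma(W)^2$.*

We now build a martingale that grows at the rate $N^{1/p}$ and whose increments are arbitrarily well concentrated in the sense of Lemma 6.

**Lemma 7.** *Suppose $p<2$. For every integer $N\ge2$ and every $\eta>0$, there are an integer $m$ and independent martingale difference sequences $(Z_{j,t})_{t\le N}$, $j=1,\dots,m$, with the following properties. Writing $Z_t=(Z_{1,t},\dots,Z_{m,t})$ and $S_t=\sum_jZ_{j,t}$, we have*

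*(a) $\mathbb E\|S_1+\dots+S_N\|\ge\frac12N^{1/p}$;*

*(b) $\mathbb E\|S_t\|\le1$ and $\mathbb E\|\sum_j\varepsilon_jZ_{j,t}\|\le1$ for every $t$;*

*(c) $\mathbb E\sigma(Z_t)^2\le\eta$ for every $t$.*

*Proof.* Assume first that $V$ has cotype $q<\infty$. In this case we prove (a) with $\frac23$ in place of $\frac12$. Put $\delta=\min\{1/16,\eta/10\}$.

*Choice of $m$.* Fix $m$ so large that $CC_q\,m^{-1/q}\log(2m)\le\delta$, where $C$ is the constant in Lemma 5. Define
$$\beta(n):=\sup\ \mathbb E\|M_1+\dots+M_m\|,$$
where the supremum is over independent unit martingales of length $n$. If $(M_j)$ is such a family, then so is $(\varepsilon_jM_j)$. Taking the $M_j$ to be copies of one martingale and applying cotype and Jensen's inequality, we get
$$\beta(n)\ge C_q^{-1}m^{1/q}\alpha(n)\qquad\text{for every }n. \tag{5}$$
Also $\alpha(n)\le\beta(n)\le mn$, and $\beta(Nn)\le N\beta(n)$ by the triangle inequality.

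*Choice of the time scale.* Pick $u\in(p,2)$ with $N^{1/u}>\frac23N^{1/p}$. The sequence $\rho_\ell=\beta(N^\ell)/N^{\ell/u}$ is unbounded. Otherwise we would have $\alpha(n)=O(n^{1/u})$, and Lemma 5 and (F2) would give an M-type larger than $p$.

Choose $K>\rho_0$ with $mN^2/K^2\le\delta$. Let $\ell+1$ be the first index with $\rho_{\ell+1}\ge K$, and put $n=N^\ell$. Since $\rho_{\ell+1}\ge\rho_\ell$ and $u<2$,
$$\beta(Nn)\ge N^{1/u}\beta(n),\qquad \beta(n)\ge\frac{\beta(Nn)}N\ge\frac{K\sqrt n}{N}. \tag{6}$$

*Construction.* By (6), there are $m$ independent unit martingales of length $Nn$ whose sum has expected norm at least $\frac23N^{1/p}\beta(n)$. Cut each into $N$ consecutive blocks of length $n$. Let $Z_{j,t}$ be the sum over block $t$ of martingale $j$, divided by $\beta(n)$. This gives (a). Before this division, the $m$ blocks with index $t$ are independent unit martingales of length $n$, so (b) follows from the definition of $\beta(n)$.

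*Verification of (c).* Fix $t$, and put $v=\mathbb E\sigma(Z_t)^2<\infty$ and $\mu=\max_j\|Z_{j,t}\|$. Lemma 5, (5) and the choice of $m$ give $(\mathbb E\mu^2)^{1/2}\le\delta$. Scalar martingale differences are orthogonal, so (6) gives, for $\|y\|\le1$,
$$\sum_j\mathbb E\langle y,Z_{j,t}\rangle^2\le\frac{mn}{\beta(n)^2}\le\delta .$$
We symmetrize and then apply the contraction principle conditionally on $Z_t$. Since squaring is $2\mu$-Lipschitz on $[-\mu,\mu]$,
$$v\le\delta+2\,\mathbb E\sup_{\|y\|\le1}\sum_j\varepsilon_j\langle y,Z_{j,t}\rangle^2\le\delta+4\,\mathbb E\Big[\mu\,\Big\|\sum_j\varepsilon_jZ_{j,t}\Big\|\Big].$$
By (b) and Lemma 6, $\mathbb E\|\sum_j\varepsilon_jZ_{j,t}\|^2\le1+4v$. The Cauchy–Schwarz inequality now gives
$$v\le\delta+4\delta\sqrt{1+4v}\le5\delta+8\delta v .$$
Hence $v\le10\delta\le\eta$.

*Spaces without finite cotype.* Carry out the construction in $\ell_1$, which has cotype 2 and martingale index 1. The values of the $Z_{j,t}$ span a finite dimensional subspace. By (F3), it admits a linear map $J$ into $V$ with $\frac34\|z\|\le\|Jz\|\le\|z\|$. This map preserves (b) and (c), and the left side of (a) is at least $\frac34\cdot\frac23N\ge\frac12N^{1/p}$. $\square$

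### 4.3 Proof of Theorem 3

By convexity along rays, it suffices to prove (3) for $\|\theta\|_2=s$.

Suppose first that $p=2$, so that $r=2$. Let $N=\lceil16/s^2\rceil$, take $J:\mathbb R^{kN}\to V$ from (F3), and split the coordinates into $N$ blocks of size $k$. Put $x_0=0$ and $x_t=x_{t-1}+J\theta_t$, where $\theta_t$ minimizes $f(x_{t-1}+J\theta)$ over vectors of Euclidean length $s$ in block $t$. Then $\|x_t\|\le4$ for $t<N$, while $\|x_N\|\ge2$ and hence $f(x_N)\ge1$. Some step $t$ therefore raises $f$ by at least $1/N\ge s^2/17$. Take $x=x_{t-1}$, and let $U$ be the restriction of $J$ to block $t$.

From now on, let $p<2$. Define
$$\varphi(x):=\inf_{x'\in V}\{f(x')+\|x-x'\|\}.$$
This function is convex and 1-Lipschitz, and $\|x\|-1\le\varphi(x)\le\|x\|$. Put
$$\tau=s/8,\qquad N=\lceil(80/s)^p\rceil\le6401\,s^{-p}.$$
Fix a finite subset $\Theta$ of the unit sphere of $\ell_2^k$ that is a net of mesh $1/(64N\tau\sqrt k)$. Apply Lemma 7 with an $\eta>0$ that is small in terms of $N,\tau,k$ and $|\Theta|$. Let $(\mathcal F_t)$ be the product of the $m$ filtrations, and put $X_t=\tau(S_1+\dots+S_t)$, with $X_0=0$. Given $\mathcal F_{t-1}$, the vectors $Z_{1,t},\dots,Z_{m,t}$ are independent and centered. We write $\mathbb E_{t-1}$ for the conditional expectation given $\mathcal F_{t-1}$.

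*Step 1: a time at which $\varphi$ increases.* By (a), $\mathbb E\|X_N\|\ge5$. Since $\sigma$ is a norm, (c) and Lemma 6 give $\operatorname{Var}\|X_N\|\le4\tau^2N^2\eta\le\frac12$. By Chebyshev's inequality, $\mathbb P(\|X_N\|>4)\ge\frac12$.

Let $\nu$ be the first $t$ with $\|X_t\|>4$, or $N$ if there is none. Then $\mathbb E\varphi(X_\nu)\ge\mathbb E\|X_\nu\|-1\ge1$, whereas $\varphi(0)\le0$. Put $D_t=\mathbb E_{t-1}\varphi(X_t)-\varphi(X_{t-1})$, which is nonnegative by Jensen's inequality. Telescoping up to time $\nu$ gives
$$1\le\sum_{t=1}^N\mathbb E\big[D_t\mathbf 1_{\{\nu\ge t\}}\big]\le\sum_{t=1}^N\mathbb E\big[D_t\mathbf 1_{\{\|X_{t-1}\|\le4\}}\big].$$
Fix a $t$ whose term in the last sum is at least $1/N$, and consider the event
$$\mathcal E=\{\|X_{t-1}\|\le4\ \text{ and }\ D_t\ge1/(2N)\}.$$
Then $\mathbb E[D_t\mathbf 1_{\mathcal E}]\ge1/(2N)$. On the other hand, (b), (c) and Lemma 6 give $\mathbb ED_t^2\le\tau^2\,\mathbb E\|S_t\|^2\le\tau^2(1+4\eta)\le2\tau^2$. By the Cauchy–Schwarz inequality,
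$$\mathbb P(\mathcal E)\ge\frac1{8N^2\tau^2}. \tag{7}$$
This bound does not depend on $\eta$.

*Step 2: a random linear map.* For $\theta\in\mathbb R^k$, define
$$G\theta=\sum_{j=1}^m\xi_j(\theta)Z_{j,t},\qquad \xi_j(\theta)=\sum_{i=1}^k\theta_i\varepsilon_{ij}.$$
Fix a unit vector $\theta$. The $\xi_j$ are independent, identically distributed and symmetric, with $|\xi_j|\le\sqrt k$. Since $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4\le3$, Hölder's inequality gives $\mathbb E|\xi_j|\ge1/\sqrt3\ge\frac12$. Therefore
$$
\begin{aligned}
\mathbb E_{t-1}\varphi(X_{t-1}+4\tau G\theta)
&\ge\mathbb E_{t-1}\varphi\Big(X_{t-1}+4\tau\,\mathbb E|\xi_1|\sum_j\varepsilon_jZ_{j,t}\Big)\\
&\ge\mathbb E_{t-1}\varphi\Big(X_{t-1}+2\tau\sum_j\varepsilon_jZ_{j,t}\Big)\\
&\ge\mathbb E_{t-1}\varphi(X_t)=\varphi(X_{t-1})+D_t .
\end{aligned}\tag{8}
$$
The first inequality is Jensen's, applied after replacing $\xi_j$ by $\varepsilon_j|\xi_j|$, which has the same law. The second holds because the expectation is an even convex function of the scalar in front of the sum. The third is symmetrization for the conditionally independent, centered vectors $Z_{j,t}$.

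*Step 3: all directions at once.* Consider the following exceptional events:

- For some $i\le k$, we have $\|Ge_i\|>2$.
- For some $\theta\in\Theta$, the value $\varphi(X_{t-1}+4\tau G\theta)$ falls more than $1/(8N)$ below its conditional expectation given $\mathcal F_{t-1}$.

By (b), (c), Lemma 6 and Chebyshev's inequality, the first has probability at most $4k\eta$. For the second, apply Lemma 6 conditionally with $W_j=4\tau\xi_j(\theta)Z_{j,t}$. The conditional variance is at most $64\tau^2k\,\mathbb E_{t-1}\sigma(Z_t)^2$, so this event has probability at most $4096\,|\Theta|N^2\tau^2k\eta$.

For small $\eta$, the sum of these two bounds is less than the right side of (7). Fix an outcome in $\mathcal E$ at which neither exceptional event occurs, and let $\tilde x$ be the value of $X_{t-1}$ there. By (8),
$$\varphi(\tilde x+4\tau G\theta)\ge\varphi(\tilde x)+\frac3{8N}\qquad(\theta\in\Theta).$$
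The map $G$ has norm at most $2\sqrt k$ on $\ell_2^k$, so passing from the net to the sphere costs at most $1/(8N)$. Put $U=G/2$. Then $\|Ue_i\|\le1$ and $4\tau G=sU$, which gives
$$\varphi(\tilde x+U\theta)\ge\varphi(\tilde x)+\frac1{4N}\qquad(\|\theta\|_2=s). \tag{9}$$

*Step 4: return to $f$.* The number $\kappa=1/(4N)-c_0s^p$ lies in $(0,1)$. Choose $x$ with $f(x)+\|\tilde x-x\|\le\varphi(\tilde x)+\kappa$. The left side is at least $2\|x\|-1-\|\tilde x\|$ and the right side is at most $\|\tilde x\|+1$. Hence $\|x\|\le\|\tilde x\|+1\le5$. For $\|\theta\|_2=s$, the definition of $\varphi$ and (9) give
$$f(x+U\theta)\ge\varphi(\tilde x+U\theta)-\|\tilde x-x\|\ge f(x)+\frac1{4N}-\kappa=f(x)+c_0s^p.\qquad\square$$

## 5 Special Cases

We now read off what these results say for the most natural objective and for the spaces of Section 2.2.

**Distance to a target outside the hull.** Define the worst-case excess distance
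$$E_T(V):=\sup\big\{\operatorname{dist}(h,\operatorname{conv}_T(\mathcal A))-1\ :\ \mathcal A\subseteq B,\ \operatorname{dist}(h,\operatorname{conv}(\mathcal A))=1\big\}.$$

**Corollary 8.** *Every infinite dimensional Banach space satisfies $E_T(V)\ge10^{-7}\,T^{-p/2}$ for all $T\ge1$.*

The proof is in the appendix. Since $p$ is unchanged by renorming, the same bound holds in every equivalent norm.

**Spaces that are not superreflexive.** Here $p=1$, so $E_T(V)\ge10^{-7}T^{-1/2}$. Thus a violation of this inequality, for a single $T$ and a single equivalent norm, forces superreflexivity. In Example 2, Proposition 1 with $u=1$ and $v=2$ applies to any equivalent norm. So $E_T$ has order exactly $T^{-1/2}$ in every such norm.

**The rate $1/T$.** If $E_T=O(1/T)$ in some equivalent norm, then $p=2$. More generally, (2) shows that $\gamma(V)=1$ if and only if $p=2$.

**Spaces with equal indices.** If $r=p$, both sides of (2) equal $p-1$. If $r>p$, the left side exceeds $p-1$. The exponent of [1] is therefore optimal for sparsity if and only if the two indices agree. In particular, no choice of loss improves the exponent $\min\{q,2\}-1$ that [1, Section 6.1] obtains in $L_q$.

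**Spaces of type 2.** If $r=2$, both sides of (2) equal $p/2$. If the space has type 2 and its M-type $p$ is attained, then the best worst-case gap has order exactly $T^{-p/2}$. For $p>1$, it is achieved by running the algorithm of [1] to that accuracy and then sampling $T$ atoms from its output.

## 6 Extension to the Full Range of Exponents

When $p<r<2$, the two sides of (2) differ. The next result shows that neither can be improved.

**Theorem 9.** *Let $1\le p\le r\le2$ and $p(1-1/r)\le\gamma\le\min\{p/2,r-1\}$. There is an infinite dimensional Banach space $V$ with indices $p$ and $r$ and with $\gamma(V)=\gamma$.*

Together, Theorems 2 and 9 describe all possible triples $(p,r,\gamma(V))$. The examples have the form $\ell_r\oplus\ell_w(Y_p)$, where $Y_p$ interpolates between James's space and Hilbert space. The construction is in the appendix.

## 7 Future Work

Three questions remain open here. First, we show that $E_T=O(1/T)$ forces M-type $u$ for every $u<2$, but we do not know whether it forces M-type 2. Second, our atoms and target change with $T$. It would be interesting to know whether every loss has a single instance that is hard for infinitely many $T$. Third, when $r>p$ we improve on the exponent $p-1$ by first computing a dense solution. We do not know whether a greedy method that never holds more than $T$ atoms can attain $\gamma(V)$.

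## Appendix

### A Proofs

*Proof of Lemma 5.* We use the John–Nirenberg stopping argument. Write $\alpha=\alpha(n)$, and let $M^{(t)}$ be the partial sums of a unit martingale $M$ of length at most $n$. Doob's inequality gives $\mathbb P(\max_t\|M^{(t)}\|\ge2\alpha)\le\frac12$.

Put $\nu_0=0$, and let $\nu_i$ be the first $t>\nu_{i-1}$ with $\|M^{(t)}-M^{(\nu_{i-1})}\|\ge2\alpha$, or $\infty$ if there is none. Given the past at a finite time $\nu_{i-1}$, the remaining differences form a unit martingale of length at most $n$. Hence $\mathbb P(\nu_i<\infty)\le2^{-i}$.

The displacement between consecutive stopping times is at most $2\alpha+1\le3\alpha$. So $\nu_i=\infty$ implies $\|M\|\le3\alpha i$. A union bound gives
$$\mathbb P\big(\max_j\|M_j\|>3\alpha i\big)\le\min\{1,m2^{-i}\}\qquad(i=0,1,2,\dots),$$
and summing this tail proves the lemma. $\square$

*Proof of Lemma 6.* Let $W'$ be an independent copy of $W$, and let $S=\sum_jW_j$. Choose a subgradient $y$ of $\psi$ at $S$, so that $\|y\|\le1$. For every $j$,
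$$\psi(S)-\psi(S-W_j+W_j')\le\langle y,W_j-W_j'\rangle .$$
The Efron–Stein inequality then gives
$$\operatorname{Var}\psi(S)\le\sum_j\mathbb E\big(\psi(S)-\psi(S-W_j+W_j')\big)_+^2\le\mathbb E\sigma(W-W')^2\le4\,\mathbb E\sigma(W)^2.\qquad\square$$

*Proof of Corollary 8.* Apply Theorem 3 to the loss $f=\max\{\|\cdot\|-1,0\}$, with $k=4T$ and $s=1/(4\sqrt T)$. We obtain
$$\|x+U\theta\|\ge\max\{\|x\|,1\}+c_0s^p\qquad(\|\theta\|_2\ge s). \tag{10}$$
Taking $\theta=se_1$ shows that $\|x\|\ge1-s\ge\frac34$. Let $y$ be a functional of norm one with $\langle y,x\rangle=\|x\|$.

Split the coordinates into $2T$ pairs. In the plane of pair $i$, choose a unit vector $v_i$ with $\langle y,Uv_i\rangle=0$. The $v_i$ are orthonormal, and $\|Uv_i\|\le\sqrt2$. Set
$$a_i=\frac{Uv_i}{2\|x\|}\in B,\qquad h=\bar a-\frac{x}{\|x\|}.$$
Every $g$ in the span of the atoms satisfies $\langle y,g-h\rangle=1$, and $\|\bar a-h\|=1$. So $h$ is at distance exactly one from their hull.

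If $g$ uses at most $T$ atoms, then $g-h=(x+U\theta)/\|x\|$ with $\theta=\frac12\sum_ic_iv_i$ and $c\in\mathcal C_T$. By (4), $\|\theta\|_2\ge s$. Now (10) and $\|x\|\le5$ give
$$\|g-h\|\ge1+\frac{c_0s^p}5\ge1+\frac{c_0}{80}\,T^{-p/2}\ge1+10^{-7}\,T^{-p/2}.\qquad\square$$

For Theorem 9 we need two more published facts.

**(F4)** (James [19].) Every nonreflexive space contains vectors $\|x_i\|\le1$ and has functionals $\|x_j^\star\|\le2$, for $i,j\ge1$, such that $\langle x_j^\star,x_i\rangle$ equals 1 if $j\le i$ and 0 otherwise.

**(F5)** (See [20].) Let $1\le w<\infty$. An $\ell_w$-sum of spaces of type $u$ with uniformly bounded constants has type $\min\{u,w\}$. The same holds for M-type.

For $\omega\in\{\pm1\}^n$, write $\omega^{<t}=(\omega_1,\dots,\omega_{t-1})$. We call these prefixes *nodes*.

**Lemma 10.** *For every $p\in[1,2]$ there is a Banach space $Y_p$ of type 2 and M-type $p$ with the following property. For every $n$, there are vectors $\|v_\pi\|\le1$ indexed by the nodes, and functionals $y_\omega$ indexed by $\omega\in\{\pm1\}^n$, such that*
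$$\|y_\omega\|\le8n^{1-1/p},\qquad\langle y_\omega,v_{\omega^{<t}}\rangle=\omega_t\quad(1\le t\le n). \tag{11}$$

*Proof.* Apply (F4) in a nonreflexive space $X$ of type 2 [11], and put $x_0=0$. Number the strings $\omega\in\{\pm1\}^n$ lexicographically from 1 to $2^n$. The strings extending a given prefix $\pi$ form an interval $(i,i']$, and we put $x_\pi=x_{i'}-x_i$. For each node $\pi$, let
$$u_\pi=\tfrac14\big(x_{(\pi,+1)}-x_{(\pi,-1)}\big).$$
Then $\|u_\pi\|\le1$. Moreover, $\langle4x_\omega^\star,u_\pi\rangle$ equals $\omega_t$ if $\pi=\omega^{<t}$, and equals 0 if $\pi$ is not a prefix of $\omega$. As functions of $\omega$, these are distinct Haar functions, so the $u_\pi$ are linearly independent.

Complexify $X$ with the norm $\|x+\mathrm ix'\|=\sup_\phi\|x\cos\phi-x'\sin\phi\|$, which preserves the norms of real vectors and real functionals. On complex vectors $c$ indexed by the nodes, consider the two norms $\|\sum_\pi c_\pi u_\pi\|$ and $\|c\|_2$. Let $Y^{(n)}$ be their complex interpolation space with parameter $\vartheta=2-2/p$. For $p=1$ we take the first norm, and for $p=2$ the second.

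The coordinate vectors $v_\pi$ have norm at most 1 at both endpoints, and hence in $Y^{(n)}$. The functional $y_\omega(c)=\sum_t\omega_tc_{\omega^{<t}}$ has norm at most 8 at the first endpoint and $\sqrt n$ at the second. Its norm on $Y^{(n)}$ is therefore at most $8n^{\vartheta/2}=8n^{1-1/p}$.

Both endpoints have type 2 uniformly in $n$. Interpolating the map $(z_j)\mapsto\sum_j\varepsilon_jz_j$ from $\ell_2$ to $L_2$ shows that $Y^{(n)}$ does too. For any filtration, the map $(d_t)\mapsto\sum_t(\mathbb E_t-\mathbb E_{t-1})d_t$ has norm at most 2 from $\ell_1(L_1)$ to $L_1$ with values in the first endpoint. It has norm at most 1 from $\ell_2(L_2)$ to $L_2$ with values in the second. Since $1/p=(1-\vartheta)+\vartheta/2$, interpolation of vector-valued Lebesgue spaces [20] gives M-type $p$ uniformly in $n$.

Let $Y_p$ be the $\ell_2$-sum of the spaces $Y^{(n)}$, regarded as a real space, and replace each $y_\omega$ by its real part. By (F5), $Y_p$ has type 2 and M-type $p$. $\square$

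*Proof of Theorem 9.* Choose $w\in[r,2]$ with $\gamma=p(1-1/w)$. Let $V=\ell_r\oplus\ell_w(Y_p)$, normed by the maximum of the two norms.

*The indices.* By (F5), $\ell_w(Y_p)$ has type $w$ and M-type $p$. Hence $V$ has type $r$ and M-type $p$. It has no larger type because it contains $\ell_r$. For uniformly random $\omega$, the unit martingale $\sum_t\omega_tv_{\omega^{<t}}$ has norm at least $n^{1/p}/8$ by (11). So $V$ has no larger M-type either.

*The exponent is at least $\gamma$.* Take $f(x,x')=|x|^r+|x'|^p$, using the norms given by (F1) on the two summands. This is a loss. Apply Proposition 1 in each summand, with the same samples. The expected excess of $f$ is $O(T^{-(r-1)}+T^{-p(1-1/w)})$, which is $O(T^{-\gamma})$ because $\gamma\le r-1$.

*The exponent is at most $\gamma$.* We play the game of Lemma 4 for $N=\lceil32^p(2T)^\gamma\rceil$ rounds in the first $2T$ coordinates of $\ell_w(Y_p)$, using Lemma 10 with $n=N$. Each coordinate $i$ keeps a string $\pi_i$, initially empty. In round $t$, we let $a_i$ be the vector $v_{\pi_i}$ placed in coordinate $i$. When the opponent picks $c^{(t)}\in\mathcal C_T$, we append the sign of $c^{(t)}_i$ to $\pi_i$, choosing $+1$ if it is zero.

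After $N$ rounds, test coordinate $i$ of the position against the functional $y_{\pi_i}$. By (11), that coordinate has norm at least $\sum_t|c_i^{(t)}|/(8N^{1-1/p})$. By (4), $\|c^{(t)}\|_1\ge\frac12$ for every $t$, so the norms of the $2T$ coordinates add up to at least $N^{1/p}/16$. By Hölder's inequality, the position has norm at least
$$\frac{(2T)^{1/w-1}N^{1/p}}{16}\ge2.$$
Lemma 4 now gives, for every loss and every $T$, an instance with gap at least $1/N=\Omega(T^{-\gamma})$. Hence $\gamma(V)=\gamma$. $\square$
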